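# Ruling Out Structural Equations Can Take a Constant Fraction of All Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

When every intervention is allowed, whether a finite generalized structural-equations model (GSEM) is equivalent to a possibly cyclic structural-equations model (SEM) on the same variables can be decided by comparing three interventions at a time. We ask how many must be compared when interventions are restricted. For $n$ binary variables, we show that (1) the worst case is $\Theta(3^n)$, a constant fraction of all interventions, even if every allowed intervention has a unique outcome; (2) if the allowed interventions are those on at most $k$ variables, the number is $\Omega(2^k)$ for $2\le k\le n-2$, and is $\Theta(3^n/\sqrt n)$ when $6$ divides $n$ and $k=2n/3-1$; (3) for equivalence to an *acyclic* SEM, the worst case is exactly $2n$ for $n\ge2$. For infinitely many binary variables, say $\kappa$, the worst case is $2^\kappa$.

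## 1 Introduction

A modeler who writes down structural equations commits to more than a list of predictions. Each variable has one mechanism, and that mechanism must operate in every experiment that leaves the variable alone. Peters and Halpern [2021] introduced *generalized structural-equations models* (GSEMs), which keep the predictions and drop the commitment. A GSEM simply lists the possible outcomes of each allowed intervention.

They also determined when such a list comes from a structural-equations model (SEM). If the model is finite and all interventions are allowed, it does so exactly when it satisfies the axioms $AX^+$ of Halpern [2000]. Apart from propositional tautologies, no axiom of $AX^+$ mentions more than three interventions. So if no equations fit, three experiments suffice to show it.

Their shell game shows that $AX^+$ is not enough when interventions are restricted. In that example, two interventions produce outcomes that differ in just one variable, which neither intervention sets. No equation for that variable can produce both. Since this defect involves only two interventions, one might hope that a few more axioms would extend the theorem to all finite signatures.

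We show that any such extension needs axioms that are, up to a constant factor, as wide as they could possibly be. There are $3^n$ interventions on $n$ binary variables. For all large $n$, we construct a GSEM with at least $3^{n-27}$ allowed interventions, each with a unique outcome, that is not equivalent to a SEM but becomes equivalent to one when any single intervention is deleted (Theorem 5.1). Every axiomatic characterization of the SEMs over this signature must contain an axiom that mentions all of these interventions.

The difficulty is not confined to specially designed signatures. Suppose that an experimenter can set any $k$ binary variables at once, but no more. For $k=n-1$, three interventions still suffice. For $k=n-2$, the number needed is already $\Omega(2^n)$ (Theorem 4.1). For $k=2n/3-1$, with $n$ a multiple of 6, a refutation may have to use almost every experiment of the largest allowed size (Theorem 4.3).

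In these results, as in the theorem of Peters and Halpern, a SEM has the same variables as the GSEM, may have feedback, and need not have unique solutions. Feedback is essential: acyclic SEMs can always be ruled out using $2n$ interventions (Theorem 3.4).

Section 2 recalls the definitions. Section 3 relates axioms to refutations and gives the upper bounds. Section 4 treats interventions of bounded size, and Section 5 treats arbitrary sets of interventions, including the case of infinitely many variables. Section 6 discusses related work. Proofs are in the appendix.

## 2 SEMs and GSEMs: a review

We follow Peters and Halpern [2021], except that our models have a single context, which we suppress. This only strengthens the lower bounds. The upper bounds can be applied to each context separately.

A *signature* $\mathcal S$ consists of a set $\mathcal V$ of endogenous variables, a range for each variable, and a set $\mathcal I$ of *allowed interventions*. An intervention sets some variables to values and leaves the others *free*. We write $\mathcal I_{univ}$ for the set of all interventions and $\mathcal I_{\le k}$ for those that set at most $k$ variables. A signature is *finite* if $\mathcal V$ and all ranges are finite, in which case $n=|\mathcal V|$.

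A *GSEM* $M$ assigns to each $I\in\mathcal I$ a set $M(I)$ of *outcomes*, which are assignments to $\mathcal V$ that agree with $I$. A *SEM* gives each variable $X$ an equation $X=F_X$, where $F_X$ is a function of the other variables. Its outcomes under $I$ are the assignments that agree with $I$ and satisfy the equations of the free variables. It is *acyclic* if the variables can be ordered so that each $F_X$ depends only on earlier variables. Two models are *equivalent* if they have the same signature and the same outcomes under every allowed intervention.

The language $\mathcal L(\mathcal S)$ consists of the Boolean combinations of formulas $[I]\varphi$, where $I\in\mathcal I$ and $\varphi$ is a Boolean combination of events $X=x$. The formula $[I]\varphi$ says that every outcome of $I$ satisfies $\varphi$. A formula *mentions* the interventions that occur in it.

**Theorem 2.1** [Peters and Halpern 2021, Theorem 3.4]**:** *A finite GSEM with $\mathcal I=\mathcal I_{univ}$ is equivalent to a SEM if and only if it satisfies $AX^+$.*

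For binary variables, a geometric description is convenient. Assignments are points of the cube $\{0,1\}^{\mathcal V}$. An intervention corresponds to the *face* consisting of the points that agree with it. We write $[x,T]$ for the face through $x$ whose set of free variables is $T$; its dimension is $|T|$.

A SEM is the same thing as an *orientation* of the cube: each edge in direction $X$ points to the endpoint that satisfies the equation for $X$. Let $\mathrm{in}(x)$ be the set of directions of the edges entering $x$. Call $x$ a *sink* of $[x,T]$ if $T\subseteq\mathrm{in}(x)$. The outcomes of an intervention are then the sinks of its face.

## 3 Obstructions

### 3.1 Obstructions and axioms

**Definition 3.1:** Let $M$ be a GSEM and $\mathcal J\subseteq\mathcal I$. A SEM $M'$ with the same signature *explains* $\mathcal J$ if $M'(I)=M(I)$ for all $I\in\mathcal J$. If no SEM explains $\mathcal J$, then $\mathcal J$ is an *obstruction* for $M$. Let $h(\mathcal S)$ be the least $h$ such that every GSEM over $\mathcal S$ that is not equivalent to a SEM has an obstruction of size at most $h$.

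A lower bound on $h(\mathcal S)$ applies even to an experimenter who knows $M$ and chooses the experiments accordingly. It also applies to every possible replacement for $AX^+$.

**Proposition 3.2:** *Let $\mathcal S$ be finite.*

*(a) $h(\mathcal S)$ is the least $h$ for which some set of formulas, each mentioning at most $h$ interventions, holds in exactly those GSEMs over $\mathcal S$ that are equivalent to SEMs.*

*(b) Every axiom system in $\mathcal L(\mathcal S)$ that is sound and complete for the SEMs over $\mathcal S$, and has modus ponens as its only rule, has an axiom mentioning at least $h(\mathcal S)$ interventions.*

### 3.2 Upper bounds

Part (a) of the next result is essentially Theorem 2.1 in this terminology.

**Proposition 3.3:** *Let $\mathcal S$ be finite.*

*(a) If $\mathcal I$ is $\mathcal I_{univ}$ or $\mathcal I_{\le n-1}$, then $h(\mathcal S)\le3$.*

*(b) If the variables are binary and $\mathcal I=\mathcal I_{\le k}$ with $k\le n-1$, then $h(\mathcal S)\le\max\{3,\binom nk2^k\}$.*

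For acyclic SEMs there is a small bound that holds whatever interventions are allowed.

**Theorem 3.4:** *A finite GSEM is equivalent to an acyclic SEM if and only if every set of at most $2n$ allowed interventions is explained by an acyclic SEM. For each $n\ge2$, the number $2n$ cannot be lowered, even for binary variables.*

## 4 Interventions on at most $k$ variables

Proposition 3.3(a) lets us do without the interventions that set all $n$ variables. We cannot also do without those that set $n-1$.

**Theorem 4.1:** *There is a constant $c>0$ such that, if $\mathcal S$ has $n$ binary variables and $\mathcal I=\mathcal I_{\le k}$ with $2\le k\le n-2$, then $h(\mathcal S)\ge c\,2^k$.*

The reason is a pigeonhole argument. A point that is never an outcome can have at most $n-k-1$ incoming edges. A large set of such points may have to absorb one edge more than this permits, while the extra edge can be moved around inside the set. The following example takes this idea as far as it can go.

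**Example 4.2:** Let $n=6b$ and $k=4b-1$, and split the variables into two blocks of size $3b$. Call an assignment *odd* if each block contains an odd number of 1s. Fix one odd assignment $y$ and one variable $X_0$. For $I\in\mathcal I_{\le k}$, let $M_{parity}(I)$ consist of the odd assignments that agree with $I$, except that $y$ is omitted if $I$ leaves $X_0$ free. ∎

**Theorem 4.3:** *For all large $b$, $M_{parity}$ is not equivalent to a SEM, and every obstruction for it contains a $1-o(1)$ fraction of the interventions on exactly $k$ variables. Hence, for its signature,*
$$h(\mathcal S)=(1-o(1))\binom nk2^k=\Theta(3^n/\sqrt n).$$

The models in this section are not required to have unique outcomes. Those in the next section have them.

## 5 Arbitrary sets of interventions

### 5.1 Finite GSEMs

**Theorem 5.1:** *For all sufficiently large $n$, there is a GSEM $M$ with $n$ binary variables and at least $3^{n-27}$ allowed interventions such that*

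*(a) every allowed intervention has exactly one outcome;*

*(b) $M$ is not equivalent to a SEM;*

*(c) every proper subset of the allowed interventions is explained by a SEM.*

Thus, the largest value of $h(\mathcal S)$ over signatures with $n$ binary variables is $\Theta(3^n)$. We have not tried to optimize the constant.

Interventions of any one size make up only an $O(1/\sqrt n)$ fraction of the total, so the construction must use many sizes at once. The difficulty is that excluding a point as an outcome of one intervention also excludes it for every sub-intervention, which tends to make the latter redundant.

We get around this by hashing. Each point receives a level, and a constant fraction of the faces of each large dimension $d$ contain exactly one point of level $d$ and none of higher level. Such a face is made responsible for that point. A network of constraints, drawn inside the cube, then forces some face to have its own point as a sink, while leaving us free to choose which face.

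### 5.2 Infinitely many variables

Now let SEMs have infinitely many variables, with arbitrary functions as equations. The trivial upper bound, the number of all interventions, is again attained.

**Theorem 5.2:** *For every infinite cardinal $\kappa$, there is a GSEM with $\kappa$ binary variables and a unique outcome for each allowed intervention that is not equivalent to a SEM, and all of whose obstructions have size $2^\kappa$.*

Infinite obstructions arise already in the differential-equation models of Peters and Halpern.

**Example 5.3:** Take $\dot X=0$ on $[0,\infty)$ with $X(0)=0$, and a variable $X^t$ for each $t>0$. Allow the empty intervention and, for $j\ge1$, the intervention $I_j$ that sets $X^t$ to 1 for $1<t<1+1/j$. The empty intervention yields the zero trajectory. Every $I_j$ yields the same trajectory $v$, which is 0 up to and including time 1 and is 1 afterwards.

Each variable is free in some $I_j$. So in a SEM explaining all the $I_j$, the trajectory $v$ satisfies every equation and is an outcome of the empty intervention. Thus no SEM is equivalent to this model. Yet $\{\emptyset,I_1,\dots,I_J\}$ is explained by taking $X^t=X^{1+1/(2J)}$ for $t\ge1+1/J$ and $X^t=0$ for all other $t$. ∎

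## 6 Related work

The closest results are Theorem 2.1 and the shell game of Peters and Halpern [2021, Example 3.6]. Halpern and Peters [2022, Theorem 5.7] use the latter to show that $AX^+$ is incomplete for SEMs when interventions are restricted. Ibeling and Icard [2023] show that a partial table of potential outcomes is represented by a uniquely solvable model exactly when it extends to a full table satisfying composition and reversibility [Galles and Pearl 1998]. They also observe that checking these principles on the partial table is not enough. These counterexamples concern particular axioms and use a few interventions. Our bounds concern all possible axioms.

Halpern [2000, Example 3.1] notes that his acyclicity axiom is needed for cycles of every length. The lower bound in Theorem 3.4 is in the same spirit.

The quantity $h(\mathcal S)$ is a form of the dual Helly number of learning theory [Kane et al. 2019; Bousquet et al. 2020]. Sinks of faces are central in work on cube orientations [Szabó and Welzl 2001] and on subnetworks of Boolean networks [Richard 2015].

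The proof of Theorem 5.1 borrows several devices. Levels are defined as in probabilistic counting [Flajolet and Martin 1985], and isolating a point by random linear equations is due to Valiant and Vazirani [1986]. Encoding formulas by constraints on incoming edges is familiar from constraint logic [Hearn and Demaine 2005].

## 7 Conclusion

With all interventions available, a finite GSEM that is not a SEM reveals this in three experiments. With restricted interventions on $n$ binary variables, it may take $\Theta(3^n)$. The theorem of Peters and Halpern therefore has no extension to arbitrary finite signatures by axioms of subexponential width, although linear width suffices for acyclic SEMs. We have not determined $h(\mathcal S)$ for $\mathcal I_{\le k}$ for every $k$, nor its analogue for cyclic SEMs that have unique solutions under all interventions.

## A Proofs

### A.1 Proofs for Section 3

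**Proof of Proposition 3.2:** Since $\mathcal S$ is finite, for each $M$ and $\mathcal J$ there is a formula $\chi_{M,\mathcal J}$, mentioning just $\mathcal J$, that says that the outcomes of the interventions in $\mathcal J$ are exactly those given by $M$. If $\mathcal J$ is an obstruction for $M$, then $\neg\chi_{M,\mathcal J}$ is true in all SEMs and false in $M$. These formulas, for $|\mathcal J|\le h(\mathcal S)$, characterize the GSEMs equivalent to SEMs.

Conversely, if a formula is true in all SEMs and false in $M$, then the interventions that it mentions form an obstruction for $M$. This proves (a).

For (b), choose $M$ whose smallest obstruction has size $h(\mathcal S)$. The formula $\neg\chi_{M,\mathcal I}$ is provable but false in $M$. Modus ponens preserves truth in $M$, so some axiom is false in $M$. That axiom mentions an obstruction. ∎

**Proof of Proposition 3.3:** Suppose that $M$ has no obstruction of size at most 3, and that $\mathcal I\supseteq\mathcal I_{\le k}$ with $k\le n-1$. Let $I$ set fewer than $k$ variables, let $X\ne X'$ be free in $I$, and let $v$ agree with $I$.

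In a SEM, $v$ is an outcome of $I$ if and only if it is an outcome of both $I;X\gets v[X]$ and $I;X'\gets v[X']$. Some SEM explains these three interventions, so the same holds in $M$. By downward induction, a SEM that explains all interventions on exactly $k$ variables explains $\mathcal I_{\le k}$. This proves (b).

For (a), each intervention on $n-1$ variables is explained by some SEM, so it has exactly one outcome. These outcomes define the equations of a single SEM, which explains $\mathcal I_{\le n-1}$ by the above. An allowed intervention on all $n$ variables has its one possible outcome, so it is explained too. ∎

**Proof of Theorem 3.4:** Suppose that every set of at most $2n$ interventions is explained by an acyclic SEM. Then each $I$ has a unique outcome $v_I$. For $P\subsetneq\mathcal V$, call $X\notin P$ *blocked* if there are $I,J\in\mathcal I$, both leaving $X$ free, such that $v_I$ and $v_J$ agree on $P$ and differ on $X$.

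Some $X\notin P$ is not blocked. Otherwise, choose a blocking pair for each such $X$, and take an acyclic SEM explaining these at most $2n$ interventions. The first variable outside $P$ in its order has an equation depending only on $P$, which contradicts the choice of its pair.

Starting with $P=\emptyset$, order the variables by repeatedly appending an unblocked one. For each $I$ that leaves $X$ free, let $F_X$ map the values of the earlier variables in $v_I$ to $v_I[X]$. This is well defined, and we extend it arbitrarily. By induction along the order, the unique outcome of each $I$ is $v_I$. The converse is immediate.

For tightness, take binary variables $X_i$ with indices modulo $n$. For $a\in\{0,1\}$, let $I_{i,a}$ leave only $X_i$ free, set $X_{i+1}$ to $a$ and the rest to 0, and have the single outcome $X_i=a$. Explaining all $2n$ interventions makes each $X_i$ depend on $X_{i+1}$. If $I_{i,a}$ is omitted, the acyclic equations $X_i=1-a$ and $X_j=X_{j+1}$ for $j\ne i$ explain the rest. ∎

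### A.2 Proofs for Section 4

Put $d=n-k$, so that the allowed faces are those of dimension at least $d$.

**Lemma A.1:** *Let $A$ be a set of points, and let $O$ be an orientation in which one point of $A$ has in-degree $d$ and the others have in-degree $d-1$. Suppose that every edge entering $A$ from outside starts at a point of in-degree at least $d$. Let the outcomes of $M$ on each allowed face be its sinks in $O$ that lie outside $A$. Then $M$ is not equivalent to a SEM.*

*Moreover, suppose that $O'$ differs from $O$ only on edges inside $A$, and that in $O'$ the point $v\in A$ has in-degree $d$ and the other points of $A$ have in-degree $d-1$. Then every obstruction for $M$ contains the face $[v,\mathrm{in}_{O'}(v)]$.*

**Proof:** Suppose that an orientation $O^*$ explains all allowed faces. Consider an edge of $O$ that enters $A$ from $y\notin A$ in direction $i$. The faces $[y,\mathrm{in}_O(y)]$ and $[y,\mathrm{in}_O(y)\cup\{i\}]$ are allowed, and $y$ is an outcome of the first but not of the second. So this edge also enters $A$ in $O^*$.

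Each edge inside $A$ contributes 1 to the total in-degree of $A$, however it is directed. The total in $O^*$ is therefore at least the total in $O$, which is $(d-1)|A|+1$. Some point of $A$ thus has in-degree at least $d$ and is a sink of an allowed face, a contradiction.

In $O'$, the points outside $A$ have the same incoming edges as in $O$. The only point of $A$ that is a sink of an allowed face is $v$, and the only such face is $[v,\mathrm{in}_{O'}(v)]$. So $O'$ explains all the other faces. ∎

**Proof of Theorem 4.1:** We use the theorem of Evdokimov [1969] that, for some $c'>0$, every $r$-dimensional cube contains an induced path with at least $c'2^r$ points.

Split the coordinates into $k-1$ *data* coordinates and $d+1$ *control* coordinates. Let $A$ be such a path, with $L\ge\max\{2,c'2^{k-1}\}$ points, in the subcube where all control coordinates are 0. For $v\in A$, define an orientation $O_v$ as follows.

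- The edges of the path point toward $v$.
- Each interior point of the path receives its edges in the first $d-2$ control directions. Each endpoint receives its edges in the first $d-1$.
- All other edges meeting $A$ point out of $A$.
- An edge joining a point with one nonzero control coordinate to a point with two points to the former.
- The remaining edges are directed independently of $v$.

In $O_v$, the point $v$ has in-degree $d$ and the other points of $A$ have in-degree $d-1$. Every edge entering $A$ starts at a point with one nonzero control coordinate, and such a point has in-degree at least $d$.

Lemma A.1 gives a GSEM all of whose obstructions contain $[v,\mathrm{in}_{O_v}(v)]$ for every $v\in A$. Each of these faces has at most two free data coordinates, so it contains at most four points of $A$. There are therefore at least $L/4$ distinct such faces. ∎

**Proof of Theorem 4.3:** Here $d=2b+1$; assume that $b\ge8$. Let $C_1,C_2$ be the blocks, and let $A$ be the set of points that are not odd. Call a point a *center* if both blocks have even parity. Every edge inside $A$ joins a center to a non-center. A center has $6b$ neighbors in $A$, and any other point of $A$ has $3b$.

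Let $z$ be the neighbor of $y$ in direction $X_0$; it is a non-center in $A$. Direct the edge from $y$ to $z$, and direct every other edge between $A$ and its complement out of $A$. No two odd points are adjacent, so each has in-degree at least $n-1\ge d$. The sinks outside $A$ are exactly the outcomes of $M_{parity}$.

Call a set $T$ of $d$ directions *balanced* if $t_j=|T\cap C_j|$ satisfies $|t_j-b|\le b/3$ for $j=1,2$.

*Claim.* For each center $v$ and balanced $T$, the edges inside $A$ can be directed so that $\mathrm{in}(v)=T$ and all other points of $A$ have in-degree $2b$.

The claim implies the theorem. A face with a balanced free set has a free variable in each block, so it contains a center. By Lemma A.1, it belongs to every obstruction. By Chebyshev's inequality, a $1-o(1)$ fraction of the sets of size $d$ are balanced. The matching upper bound is Proposition 3.3(b), and $\binom nk2^k=\Theta(3^n/\sqrt n)$ by Stirling's formula.

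To prove the claim, direct the edges at $v$ so that $\mathrm{in}(v)=T$. We must orient the graph induced on $A'=A\setminus\{v\}$ with in-degrees
$$f(x)=2b-\mathbf 1[x\text{ receives an edge from }v]-\mathbf 1[x=z].$$
Let $e(U)$ be the number of edges inside $U$, and let $f(U)=\sum_{x\in U}f(x)$. By a theorem of Hakimi [1965], such an orientation exists if $f(U)\ge e(U)$ for all $U\subseteq A'$, with equality for $U=A'$.

Fix $U\subseteq A'$. Let $p_j$ be the number of neighbors of $v$ in $U$ whose direction from $v$ lies in $C_j$. Let $r_j$ be the number of these whose direction is not in $T$. Let $\partial$ be the number of edges between $U$ and $A'\setminus U$.

Give each edge inside $A$ weight $1/3$ at its center and $2/3$ at its other end. Every point of $A$ then has total weight $2b$. Summing over $U$ gives
$$f(U)-e(U)\ \ge\ \tfrac23(p_1+p_2)+\tfrac13\partial-(r_1+r_2)-1 .$$
For $U=A'$ this is an equality, and the right side is $4b-(4b-1)-1=0$. The case $U=\emptyset$ is trivial. For all other $U$, it suffices to show that
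$$\partial\ \ge\ 3+\sum_{j=1}^2(3r_j-2p_j).\tag{1}$$

We have two lower bounds on $\partial$. First,
$$\partial\ge\sum_jp_j(3b-p_j).$$
Indeed, for directions $i\ne i'$ in the same block, the path $v+e_i,\ v+e_i+e_{i'},\ v+e_{i'}$ lies in $A'$, and these paths are edge-disjoint.

Second, $\partial\ge3b-1$. The set $A$ is the union of the $3b$-dimensional cubes obtained by fixing one block to a string of even parity. Each of these cubes is $3b$-connected, so it remains $(3b-1)$-edge-connected when $v$ is removed. If $\partial<3b-1$, each cube therefore lies, apart from $v$, on one side of the cut. A cube fixing $C_1$ and a cube fixing $C_2$ share a center, and this center is $v$ for only one such pair. So all the cubes lie on the same side, contradicting $\emptyset\ne U\ne A'$.

Since $r_j\le p_j$ and $r_j\le3b-t_j\le 2b+b/3$,
$$3r_j-2p_j\ \le\ 2\min\{p_j,3b-p_j\}+b\ \le\ \frac{4}{3b}\,p_j(3b-p_j)+b .$$
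By the first bound, the right side of (1) is at most $3+2b+4\partial/(3b)$. By the second, $\partial-4\partial/(3b)\ge3b-5\ge2b+3$. This proves (1). ∎

### A.3 Proofs for Section 5

Let $W$ be a finite or infinite set of binary variables, and fix sets $H_1,\dots,H_r\subseteq\{0,1\}^W$. A *test* is a pair $(j,Q)$, where $Q$ is a face. An orientation *passes* this test if no point of $H_j$ is a sink of $Q$.

**Lemma A.2:** *Suppose that no orientation passes all the tests in a set $\mathcal T$. Call $t\in\mathcal T$ critical if some orientation passes all the others. There is a GSEM on $W$ and $r+1$ further binary variables, with unique outcomes, that is not equivalent to a SEM and in which every obstruction contains a distinct intervention for each critical test.*

**Proof:** Add variables $Y_1,\dots,Y_r,Z$, and write $x$ for the assignment to $W$. Consider the equations
$$Z=Y_1\vee\dots\vee Y_r,\qquad Y_j=Z\vee(x\notin H_j).\tag{2}$$
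Allow every intervention that leaves just one variable free, that variable being one of the new ones. Its outcome is given by (2).

For each $t=(j,Q)\in\mathcal T$, also allow the intervention $I_t$ that sets the variables of $W$ as $Q$ does, sets $Y_l$ to 0 for $l\ne j$, and leaves $Y_j$ and $Z$ free. In its single outcome, $Y_j=Z=1$ and the free variables of $W$ are 0.

A SEM explaining everything must have the equations (2). Its equations for $W$, with all new variables at 0, define an orientation, which fails some $t=(j,Q)\in\mathcal T$. If $x\in H_j$ is a sink of $Q$, then $x$ extended by zeros is an outcome of $I_t$ with $Z=0$. This is a contradiction.

Conversely, take an orientation that passes every test except $t$. Use (2) for the new variables. For the variables of $W$, use this orientation when $Z=0$ and the constant 0 when $Z=1$. Under $I_{t'}$, where $t'=(j,Q)\ne t$, the equation for $Z$ gives $Z=Y_j$. There is exactly one solution with $Z=1$, namely the prescribed outcome. A solution with $Z=0$ would give a sink of $Q$ in $H_j$, so there is none. This SEM explains everything except $I_t$, so every obstruction contains $I_t$. ∎

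**Proof of Theorem 5.1:** Let $m=n-25$. We construct 16 subsets of $\{0,1\}^{m+8}$ and a set of tests that no orientation passes, at least $3^m/9$ of which are critical. Lemma A.2 then gives a GSEM on $(m+8)+17=n$ variables. Restricting its allowed interventions to an inclusion-minimal obstruction proves the theorem. Vector arithmetic is over $\mathbb F_2$.

*Step 1: Levels and good faces.* Let $P$ be an $(m+1)\times m$ matrix and $q$ a vector of length $m+1$, both to be chosen in Step 3. Let $P_d$ consist of the first $d$ rows of $P$. The *level* of $x\in\{0,1\}^m$ is the number of leading zeros of $Px+q$. Put $d_0=\lceil m/4\rceil$. A *hub* is a point whose level lies in $[d_0,m]$.

A face of $\{0,1\}^m$ of dimension $d\ge d_0$ is *good* if exactly one of its points has level at least $d$, and that point has level exactly $d$. For a hub $v$ of level $d$ and a set $T$ of size $d$, the face $[v,T]$ is good if and only if the columns of $P_d$ indexed by $T$ are linearly independent. Every good face has this form.

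*Step 2: Cells.* Fix $d\in[d_0,m]$. Rank is computable by circuits of polynomial size. So there is a CNF formula $\varphi_d$, in variables $a,s_1,\dots,s_m$ and auxiliary variables, with the following property:

> An assignment to $a,s_1,\dots,s_m$ extends to a satisfying assignment if and only if either $a=0$ or the columns of $P_d$ indexed by $\{i:s_i=1\}$ have rank $d$.

The size of $\varphi_d$ is bounded by a polynomial in $m$ that does not depend on $P$ or $d$. We may assume that each clause has between one and three literals. Replace the occurrences of each variable by fresh copies, linked to the original by a cycle of implications [Tovey 1984]. Then each variable occurs at most three times, and each of $a,s_1,\dots,s_m$ at most twice.

Form a graph with a node for each variable, a node for each clause, and $m$ further nodes called *ports*. For each occurrence of a literal, join its variable to its clause by an edge labeled with that literal. Join $s_i$ to the $i$th port by an edge labeled $\neg s_i$. This graph is bipartite and has maximum degree at most 3. By König's theorem, it has a proper edge coloring with three colors.

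We now draw the graph in the cube. Fix disjoint sets $B_0,B_1,B_2\subseteq\{1,\dots,m\}$ of size $\ell=O(\log m)$, where $2^\ell-\ell-1$ exceeds our bound on the number of nodes and edges. Let $K$ be the set of points of $\{0,1\}^m$ with at most one 1 outside $B_0\cup B_1\cup B_2$. The set $K$ does not depend on $P$, $q$ or $d$, and $|K|=m^{O(1)}$.

Assign each node $u$ a position $\pi(u)$. The $i$th port has position $e_i$. The other nodes have distinct positions of weight at least 2 supported in $B_0$. An edge has at most one port as an end. So we can choose $\beta\in\{1,2\}$ such that the positions of both its ends vanish on $B_\beta$. The *type* of the edge is the pair consisting of its color and $\beta$. Give each edge a *tag* $\theta$ supported in its set $B_\beta$, with distinct tags for distinct edges of the same type.

Add eight coordinates to the cube, with unit vectors $f_\tau$ (one for each of the six types $\tau$), $g$, and $\rho$. Write a point as $(x,\xi)$ with $x\in\{0,1\}^m$, and call $\xi$ its *layer*. We identify $\{0,1\}^m$ with layer 0, and place node $u$ at $(\pi(u),0)$. An edge $uw$ with type $\tau$ and tag $\theta$ becomes the path
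$$\begin{aligned}
(\pi(u),0)&\to(\pi(u),f_\tau)\leadsto(\pi(u)+\theta,f_\tau)\to(\pi(u)+\theta,f_\tau+g)\\
&\leadsto(\pi(w)+\theta,f_\tau+g)\to(\pi(w)+\theta,f_\tau)\leadsto(\pi(w),f_\tau)\to(\pi(w),0),
\end{aligned}$$
where $\to$ is one edge and $\leadsto$ is a shortest path. We call this path a *wire*. It inherits the label of the edge.

The wires are simple and internally disjoint. In layer $f_\tau$, the coordinates outside $B_\beta$ identify a node, and a node meets at most one edge of type $\tau$. In layer $f_\tau+g$, the coordinates in $B_\beta$ identify the tag.

Extend the wire ending at each port $(e_i,0)$ by one edge to $(0,0)$. Add one more wire, labeled $a$, consisting of the single edge from $(\pi(a),0)$ to $(\pi(a),\rho)$. The resulting subgraph is the *cell* of level $d$. Every point $(x,\xi)$ of it has $x\in K$.

*Step 3: Choosing $P$ and $q$.* Choose them uniformly at random. A random $d\times d$ matrix over $\mathbb F_2$ is invertible with probability at least $\prod_{j\ge1}(1-2^{-j})>0.288$. Fix a face of dimension $d\ge d_0$. If the corresponding submatrix of $P_d$ is invertible, the face has exactly one point of level at least $d$. The next entry of $Px+q$ at that point is an independent uniform bit. So the face is good with probability at least $0.144$, and the expected number of good faces is at least
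$$0.144\sum_{d\ge d_0}\binom md2^{m-d}=(0.144-o(1))\,3^m .$$
The equality holds because the dimension of a uniformly random face is binomial with mean $m/3$.

The probability that $P_{d_0}z=0$ for some nonzero $z\in K+K$ is at most $|K|^22^{-d_0}=o(1)$. There are only $3^m$ faces in all. So for large $m$ we can fix $P$ and $q$ with no such $z$ and with at least $3^m/9$ good faces. Any two hubs $u,v$ satisfy $P_{d_0}(u+v)=0$. Hence $u+K$ and $v+K$ are disjoint when $u\ne v$.

*Step 4: The tests.* For each hub $v$, take the cell of its level and translate it by $(v,0)$. These translated cells are pairwise disjoint. Add a Hamiltonian path of layer $\rho$, which we call the *rail*, and let $G$ be the resulting subgraph. Every point of $G$ other than a hub has degree at most 3 in $G$.

Impose the following rules on an orientation.

- **R1.** An interior point of a wire (including a port) does not receive both of its wire edges.
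- **R2.** A clause node or a rail point does not receive all of its edges in $G$.
- **R3.** A variable node does not receive two edges whose wires have opposite literals as labels.

These rules can be expressed by tests. For a non-hub point $x$ of $G$, let $D(x)$ be the set of directions of its edges in $G$. The face $[x,D(x)]$ has at most seven other points. Draw an arc from $x$ to each of these that is a non-hub point of $G$. The resulting digraph has out-degree at most 7. Every subgraph of its underlying graph thus has a vertex of degree at most 14, so that graph has a proper coloring with classes $H_1,\dots,H_{15}$.

If $x\in H_j$ and $S\subseteq D(x)$, then $x$ is the only point of $H_j$ in $[x,S]$. So the test $(j,[x,S])$ says exactly that $S\not\subseteq\mathrm{in}(x)$. Include one such test for each instance of R1–R3.

Finally, let $H_{16}$ be the set of hubs in layer 0, and include the test $(16,Q)$ for every good face $Q$.

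*Step 5: No orientation passes all the tests.* Suppose that R1–R3 hold. The rail has fewer edges than points, so some rail point has no outgoing rail edge. By R2, this point is the end of the wire labeled $a$ in the cell of some hub $v$, and that wire enters the node $a$. Let $d$ be the level of $v$.

In this cell, declare a variable true if a wire with a positive label enters its node. By R3, every wire that enters a variable node has a true label. In particular, $a$ is true.

By R1, a wire whose first edge leaves one end has its last edge entering the other end. By R2, some wire leaves each clause node. That wire enters a variable node, so its label is true. Thus $\varphi_d$ is satisfied, and $\{i:s_i=1\}$ contains a set $T$ of size $d$ indexing independent columns of $P_d$.

For $i\in T$, the wire labeled $\neg s_i$ has a false label. It therefore leaves the node $s_i$, and enters $v$ in direction $i$. So $v$ is a sink of the good face $[v,T]$, and the test $(16,[v,T])$ fails.

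*Step 6: The test of every good face is critical.* Let $Q=[v,T]$ be good, where $v$ has level $d=|T|$. In the cell of $v$, take a satisfying assignment with $a=1$ and $\{i:s_i=1\}=T$. In every other cell, take a satisfying assignment with $a=s_1=\dots=s_m=0$.

Direct each wire toward its variable node if its label is true, and away from that node otherwise. Direct the rail toward the point where it meets the cell of $v$. Direct the edges outside $G$ arbitrarily.

R1 and R3 clearly hold. R2 holds at clause nodes because each clause has a true literal. It holds at the point where the rail meets the cell of $v$ because $a$ is true there. Every other rail point has an outgoing rail edge.

Among the first $m$ directions, $v$ receives exactly those in $T$, and every other hub receives none. Suppose that a test $(16,Q')$ fails. Then $Q'=[v,T']$ with $T'\subseteq T$. The point $v$ has level $d\ge|T'|$. Since $Q'$ is good, its only point of level at least $|T'|$ has level exactly $|T'|$. Hence $|T'|=d$ and $Q'=Q$.

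So $(16,Q)$ is the only test that fails, and there are at least $3^m/9=3^{n-27}$ critical tests. ∎

**Proof of Theorem 5.2:** Let $W=\{X_i,X_i':i<\kappa\}$. Let $H_1$ consist of the origin $0$, and let $H_2$ consist of all other points. For each $i$, include the test $(2,[0,\{X_i,X_i'\}])$. For each set $T$ containing exactly one variable from each pair, include the test $(1,[0,T])$.

Suppose that the tests of the first kind are passed. In each square $[0,\{X_i,X_i'\}]$, the three corners other than $0$ each have an outgoing edge. The square has four edges, so at least one of them enters $0$. Thus $\mathrm{in}(0)$ contains some $T$, and a test of the second kind fails.

Conversely, given $T$, orient each square as a directed cycle that enters $0$ in the direction belonging to $T$. The squares are edge-disjoint, so this is possible. Direct the other edges arbitrarily. Then $\mathrm{in}(0)=T$, and only $(1,[0,T])$ fails.

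All $2^\kappa$ tests of the second kind are therefore critical. Apply Lemma A.2, and note that there are only $2^\kappa$ interventions in all. ∎
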